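# How Long Does a Causal Delusion Last? Sharp Exponents for Confounded Imitation with a Drifting Context

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator that infers an expert's hidden context from the trajectory history treats its own actions as evidence, and with a fixed context it can lock onto a wrong guess for ever. Shao (2026) allows the context to change over time and the actions to carry confounding noise, and takes such a history-dependent policy as the learning target. We ask how this target performs over a deployment spanning many changes of context. We consider finitely many contexts, redrawn at a small rate $\lambda$, in a mixing environment with bounded likelihood ratios.

Firstly, if the noise reaches the state only through the executed action, the long-run imitation gap per step is at most $\lambda^{\kappa-o(1)}$. Here $\kappa$ is the smallest share of the evidence between two contexts that comes from state transitions. Secondly, we define an explicit exponent $\theta$ and prove that the time spent on wrong contexts over $T$ steps is at least $\lambda^{o(1)}\min\{T,\lambda^{-\theta}(1+\lambda T)\}$. A matching upper bound holds for all two-context models and, under an acyclicity condition, for any number of contexts. Finally, noise that acts directly on both states and actions can give $\theta>1$. The gap then stays bounded away from zero as $\lambda\to0$, and the demonstrations need not reveal this failure.

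## 1 Introduction

In imitation learning (IL), the expert often knows something that the dataset does not record. An airline analyst, for example, may know the current demand regime, while the logs contain only prices and sales. A history-dependent imitator can infer the regime from those logs. Once deployed, however, it sets the prices itself, and may conclude from its own high prices that demand is high. This is called *causal delusion* or *latching* (Ortega et al., 2021; Swamy et al., 2022a).

Shao (2026, Chapter 5) studies IL with two hidden confounders. The first, $u^o_t$, is a context that the expert observes and that may vary within an episode. The second, $u^\epsilon_t$, is temporally correlated noise that nobody observes. The proposed learning target is
$$\pi_h(h_t)=\mathbb E[\pi_E(s_t,u^o_t)\mid h_t],$$
where $\pi_E$ is the expert and $h_t$ is the history. If this target is learnt exactly, the bound given there on the imitation gap is $2\delta T^2$, where $\delta$ measures uncertainty about the context along expert trajectories. The bound is trivial for horizons beyond order $1/\delta$.

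This leaves a basic question: *when the context changes, does $\pi_h$ follow it, and how long does it take?* One might expect the gap to persist, since slow drift resembles a fixed context and every change leaves the imitator confidently wrong.

The answer depends on how the two confounders interact. Drift keeps every posterior probability above order $\lambda$. Noise occasionally makes the imitator's actions resemble those of an expert in the true context. Together they end a delusion after about $\lambda^{-\theta}$ steps, and the imitator follows the context if this is much shorter than the time $1/\lambda$ between changes.

**Main Contributions.**

- We bound the imitation gap of $\pi_h$ at every horizon by a ratio of two information rates (Theorem 4.2). If noise reaches the state only through the action, any positive amount of evidence in the transitions makes the gap per step vanish polynomially in $\lambda$ (Corollary 4.3).
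- We prove a lower bound with an explicit exponent $\theta$, and a matching upper bound for acyclic models (Theorem 4.5). For the five-armed causal bandit of Ortega et al. (2021), the gap per step is $\lambda^{1-\theta+o(1)}$ with $\theta\approx0.49$.
- We construct two environments with identical demonstration laws, in one of which the gap vanishes and in the other of which it does not (Proposition 5.1).

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 states the main results, which Section 5 applies. Full proofs are in Appendix A.

## 2 Literature Review

**Imitation with hidden contexts.** Ortega et al. (2021) explain delusion as the result of conditioning on actions that should be treated as interventions. Swamy et al. (2022a) separate on-policy from off-policy IL when the context is fixed, and observe a phase transition for off-policy methods in bandit experiments. Vuorio et al. (2024) learn the interventional policy, again with a fixed context. They point out that the severity of delusion depends on how much evidence comes from the dynamics rather than the actions. Corollary 4.3 gives this observation a quantitative form under drift.

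Swamy et al. (2022b) treat correlated action noise without a hidden context, and Shao (2026) combines the two settings. Park and Levine (2026) report recent experiments in which history improves the fit to demonstrations but harms deployment.

**Misspecified learning.** At deployment, $\pi_h$ is a misspecified Bayesian learner. Self-confirming beliefs of such learners are studied, for a fixed parameter, by Esponda and Pouzo (2016), Fudenberg et al. (2021) and Dai et al. (2026). Frick et al. (2023) prove local stability by showing that powers of posterior odds are supermartingales. Lemma A.4(a) adapts that idea.

**Rare changes.** A correctly specified filter for a slowly switching chain has error of order $\lambda\log(1/\lambda)$ (Khasminskii and Zeitouni, 1996). A changing state also makes informational cascades temporary (Moscarini et al., 1998). Our exit exponents are versions of the Cramér–Lundberg root that governs reflected random walks (Siegmund, 1985). Following the cheapest exit from each trap is an idea of Freidlin and Wentzell (1984).

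**Summary.** To our knowledge, neither a vanishing long-run gap nor a sharp rate has been established for $\pi_h$ with a drifting context, even when the noise is independent over time.

## 3 Problem Formulation

### 3.1 MDPs with a Drifting Hidden Confounder

We write $c_t$ for $u^o_t$ and $z_t$ for $u^\epsilon_t$. Contexts lie in a finite set $\mathcal C$ with $|\mathcal C|\ge2$. The initial context is uniform. At each later step it is redrawn uniformly with probability $\lambda$, and otherwise stays unchanged. States, actions and noise values lie in standard Borel spaces, and $s_0$ is fixed.

At time $t$, the agent issues a *command* $m_t$ from a bounded convex subset of a Euclidean space. It then observes the executed action and the next state, $o_t=(a_t,s_{t+1})$. Given the past and the whole context and noise sequences, $o_t$ has law
$$K(o\mid s_t,m_t,c_t,z_t)\,\mu(do\mid s_t),$$
where $\mu$ is a reference Markov kernel. Noise that is independent over time may be absorbed into $K$.

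**Assumption 3.1 (Confounding noise horizon).** The process $(z_t)$ is stationary and independent of the contexts. For some $k$ and every $t$, the sequence $(z_j)_{j\le t}$ is independent of $(z_j)_{j\ge t+k}$.

**Assumption 3.2 (Overlap).** For some $M$, we have $|\log K|\le M$, and $\log K$ is $M$-Lipschitz in the command.

**Assumption 3.3 (Mixing).** Under $\mu$, the laws of $s_k$ from any two initial states are within a factor $e^M$ of each other.

Assumption 3.1 strengthens the pairwise independence assumed by Shao (2026). Assumption 3.2 allows $a_t=m_t+z_t+\xi_t$, with bounded $z_t$, independent Laplace variables $\xi_t$ and bounded transition log-densities. It also allows finite action sets, with commands that are action distributions bounded away from zero. Since $k$ and $M$ may be enlarged, Assumption 3.3 holds for every finite, irreducible and aperiodic reference chain.

### 3.2 The History-Dependent Imitator

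The expert issues $\pi_E(s_t,c_t)$. Let $h_t=(s_0,o_0,\dots,o_{t-1})$, and let $b_t(c)$ be the posterior probability of $c_t=c$ given $h_t$, computed as if the expert had produced $h_t$. The imitator issues
$$\pi_h(h_t)=\sum_c b_t(c)\,\pi_E(s_t,c).$$
When commands are action distributions and are executed without further noise, this is exactly the population solution of history-based behavioural cloning.

We measure errors under the imitator's own trajectory law by the *delusion time*
$$N(T)=\sum_{t=0}^{T-1}\mathbb E_{\pi_h}[1-b_t(c_t)].$$
Let $J$ denote the expected sum over $T$ steps of a reward $r(s_t,a_t,c_t)\in[0,1]$. Throughout, constants may depend on the model, but not on $\lambda$ or $T$.

**Proposition 3.4 (Imitation gap).** *We have $|J(\pi_E)-J(\pi_h)|\le CN(T)$.*

A converse requires a reward that penalises acting on the wrong context. In Sections 5.1 and 5.2, the gap is exactly a positive constant times $N(T)$.

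## 4 Theoretical Analysis

Let $P_{d|c}$ be the trajectory law when the context stays at $c$ and the agent issues $\pi_E(\cdot,d)$. Let $p_{d|c}$ be its density with respect to the reference chain. We abbreviate $P_{c|c}$ and $p_{c|c}$ to $P_c$ and $p_c$. The imitator updates its belief using only the expert likelihoods $p_c$, whereas a deluded imitator generates data from approximately $P_{d|c}$.

### 4.1 An Upper Bound from the Share of Evidence

Using $n$-step trajectories, define
$$D_{cd}=\lim_n\tfrac1n\mathrm{KL}(P_c\,\|\,P_d),\qquad A_{cd}=\lim_n\tfrac1n\mathrm{KL}(P_c\,\|\,P_{d|c}).$$
These limits exist and do not depend on the initial state (Lemma A.2). Expert behaviour in context $c$ produces evidence against $d$ at rate $D_{cd}$. An agent acting on $d$ reproduces that behaviour for $n$ steps by accident with probability about $e^{-nA_{cd}}$.

**Assumption 4.1 (Distinguishable contexts).** $D_{cd}>0$ whenever $c\ne d$.

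All four assumptions are in force from now on.

**Theorem 4.2 (Delusion time bound).** *Let $\bar\theta=\max_{c\ne d}A_{cd}/D_{cd}$. For every $\eta>0$, all $\lambda\in(0,1]$ and all $T\ge1$,*
$$N(T)\le C_\eta\,\lambda^{-\bar\theta-\eta}(1+\lambda T).$$

*Proof sketch.* Recovery requires about $\log(1/\lambda)$ units of evidence. While the imitator believes $d$, each unit obtained by accidentally behaving like the expert costs $A_{cd}/D_{cd}$ in log-probability. Another wrong context may take the lead first, but we arrange that each new leader has a strictly smaller $D_{c\,\cdot}$. After recovery, relapses occur at rate at most $\lambda^{1-o(1)}$.

Call the transitions *unconfounded* if the law of $o_t$ factorises as
$$F(da\mid s,m,z)\,\mathcal P(ds'\mid s,a,c).$$
The action noise may still be correlated over time. In this case, let $S_{cd}$ be the long-run mean under $P_c$ of $\mathrm{KL}\big(\mathcal P(\cdot\mid s_t,a_t,c)\,\|\,\mathcal P(\cdot\mid s_t,a_t,d)\big)$.

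**Corollary 4.3 (Unconfounded transitions).** *Suppose that the transitions are unconfounded and $S_{cd}>0$ for all $c\ne d$. Then, as $\lambda\downarrow0$,*
$$\limsup_{T\to\infty}\frac{|J(\pi_E)-J(\pi_h)|}{T}\le\lambda^{\kappa-o(1)},\qquad \kappa=\min_{c\ne d}\frac{S_{cd}}{A_{cd}+S_{cd}}>0.$$

*Proof.* The transition densities do not involve $z$, so $p_{d|c}/p_d$ is the product of the transition likelihood ratios of $c$ against $d$. Hence $D_{cd}=A_{cd}+S_{cd}$ and $\bar\theta=1-\kappa$. Apply Theorem 4.2 and Proposition 3.4. ∎

The transitions therefore need not be more informative than the actions. Their share of the evidence only has to be positive.

### 4.2 The Exact Exponent

**Definition 4.4 (Exit exponents).** For contexts $c,d,f$ with $f\ne d$, and for $\gamma\ge0$, let
$$\Psi^c_{df}(\gamma)=\lim_n\frac1n\log\mathbb E_{P_{d|c}}\big[(p_f/p_d)^\gamma\big],\qquad \theta^c_{df}=\sup\{\gamma\ge0:\Psi^c_{df}(\gamma)\le0\},$$
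where the densities are those of $n$-step trajectories. The *delusion exponent* is
$$\theta=\max_{c\ne d}\ \min_{f\ne d}\ \theta^c_{df}.$$
For $d\ne c$, a minimising $f$ is a *cheapest exit* from $d$ in context $c$. The model is *acyclic* if cheapest exits are unique and, for each $c$, following them from any $d$ leads to $c$.

Lemma A.3 shows that these quantities exist and are finite. Every two-context model is acyclic.

**Theorem 4.5 (Sharp delusion time).** *The following hold for all $T\ge1$.*

*(i) In every model, if $\gamma=0$ or $0<\gamma<\theta$, then for all $\lambda\in[0,1]$,*
$$N(T)\ge C_\gamma^{-1}\min\{T,\ \lambda^{-\gamma}(1+\lambda T)\},$$
*where $0^{-\gamma}=\infty$ for $\gamma>0$ and $0^0=1$.*

*(ii) In an acyclic model, for every $\eta>0$ and all $\lambda\in(0,1]$,*
$$N(T)\le C_\eta\min\{T,\ \lambda^{-\theta-\eta}(1+\lambda T)\}.$$

*Proof sketch.* While the belief is concentrated on $d$, the mean of $b_t(f)^\gamma$ contracts if $\gamma<\theta^c_{df}$ and expands if $\gamma>\theta^c_{df}$. Drift adds order $\lambda^\gamma$ per step. The first case bounds the exit time from below, and the second bounds it from above. Using two exponents at once shows that the cheapest exit is taken with constant probability.

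**Corollary 4.6 (Three regimes).** *In an acyclic model, the lower and upper limits of $N(T)/T$ as $T\to\infty$ behave as follows.*

| Exponent | Behaviour as $\lambda\downarrow0$ |
|---|---|
| $\theta=0$ | $\lambda^{1+o(1)}$ |
| $0<\theta<1$ | $\lambda^{1-\theta+o(1)}$, although both limits are positive at $\lambda=0$ |
| $\theta>1$ | bounded away from zero |

*At $\theta=1$, both are $\lambda^{o(1)}$.*

This follows by dividing the bounds of Theorem 4.5 by $T$. In the middle regime, long-run performance is discontinuous at $\lambda=0$, so a fixed-context analysis gives the wrong prediction for slow drift. With two contexts, there is a simple test: $\theta<1$ exactly when $\Psi^c_{dc}(1)>0$ for both choices of $c\ne d$.

## 5 Examples

### 5.1 The Causal Bandit

We add drift to the causal bandit of Ortega et al. (2021) and Swamy et al. (2022a). The context is the correct arm. The expert pulls it with probability $\pi_1$, and each other arm with probability $\pi_0\in(0,\pi_1)$. The next state is a noisy bit saying whether the pulled arm was correct. Let $\beta>0$ be the log-odds that this bit is truthful, and let $\alpha=\log(\pi_1/\pi_0)$. With reward $\mathbf 1\{a_t=c_t\}$, the gap is exactly $(\pi_1-\pi_0)N(T)$.

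Put $G(\gamma)=\cosh((\gamma-\frac12)\beta)/\cosh(\beta/2)$. The observations are independent under $P_{d|c}$, and only pulls of $d$ or $f$ change $p_f/p_d$. For $d\ne c$, this gives
$$e^{\Psi^c_{df}(\gamma)}=1-\pi_0-\pi_1+\pi_1e^{-\gamma\alpha}G(1+\gamma)+\pi_0e^{\gamma\alpha}G(\gamma+\mathbf 1\{f=c\}).$$

Suppose that $\alpha>\beta$. Then $\Psi^c_{dc}$ has negative derivative at zero, so $\theta^c_{dc}>0$. Since $G(1+\gamma)>G(\gamma)$ for $\gamma>0$, the true context is the unique cheapest exit. The model is therefore acyclic for any number of arms, and $\theta$ is the positive root of
$$\cosh\big((\theta-\tfrac12)\alpha\big)\cosh\big((\theta+\tfrac12)\beta\big)=\cosh(\alpha/2)\cosh(\beta/2).$$
The original parameters, $\alpha=\log6$ and $\beta=\log3$, give $\theta\approx0.49$.

This example also shows that Theorem 4.2 is asymptotically attained. Here
$$\bar\theta=\frac{\alpha\tanh(\alpha/2)}{\alpha\tanh(\alpha/2)+\beta\tanh(\beta/2)}.$$
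As $\alpha,\beta\to\infty$ with a fixed ratio greater than one, both $\theta$ and $\bar\theta$ tend to $\alpha/(\alpha+\beta)$.

Recovery needs both drift and random actions. Without drift, Theorem 4.5(i) gives a linear gap. If instead $\pi_0=0$, which violates overlap, the imitator takes its last action to reveal the last context. Its actions then form an independent copy of the context chain, so $N(T)=(1-1/|\mathcal C|)T$ for every $\lambda$.

### 5.2 Noise that Confounds States and Actions

**Proposition 5.1 (Undetectable persistent delusion).** *There are two environments with the same expert, the same reward and, for every $\lambda$, the same joint law of contexts and demonstrations, with the following properties. In the first, the gap of $\pi_h$ is at least $T/C$ for all $T$ and $\lambda$. In the second, its long-run gap per step vanishes polynomially as $\lambda\downarrow0$.*

*Proof.* Contexts, states and actions are signs. A command $m\in[-1,1]$ produces a random sign $\sigma$ with mean $m$, and the expert issues $m=c$. Independently at each step, draw signs $(\xi,\zeta)$ with law
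$$w(+,+)=0.66,\quad w(+,-)=0.24,\quad w(-,+)=0.04,\quad w(-,-)=0.06.$$
In both environments $a=\sigma\xi$ and the reward is $\mathbf 1\{a=c\}$, so the gap is $0.8N(T)$. We absorb the noise into $K$, and all assumptions hold.

In the first environment, set $s'=c\zeta$. The one-step law under $P_{d|c}$ is $w(ad,s'c)$. For $d=-c$,
$$e^{\Psi^c_{dc}(1)}=\sum_{a,s'}w(-a,s')\frac{w(a,s')}{w(-a,-s')}=0.44+0.36+0.11+\frac6{275}=\frac{41}{44}<1.$$
Thus $\theta>1$, and Theorem 4.5(i) with $\gamma=1$ gives $N(T)\ge T/C$.

In the second environment, draw $s'$ afresh given $(a,c)$, with probability proportional to $w(ac,s'c)$. The expert's one-step law is again $w(ac,s'c)$. These transitions are unconfounded. The probability of $s'=a$ is $11/15$ if $c=a$ and $3/5$ otherwise, so Corollary 4.3 applies. ∎

Consequently, no statistic of the demonstrations can always decide whether the gap of $\pi_h$ vanishes, even if the contexts are logged.

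The first environment is not hard to control. Its next state equals the context with probability $0.7$, whatever the agent does. By Hoeffding's inequality, a majority vote over the last $O(\log(1/\lambda))$ states has long-run error $O(\lambda\log(1/\lambda))$. The failure is caused by the choice of $\pi_h$ as the target.

### 5.3 The Effect of the Noise Horizon

Keep the sign-valued setting, but let $a_t=\sigma_tz_t\xi_t$ and $s_{t+1}=c_t\zeta_t$. Here $(\xi_t)$ and $(\zeta_t)$ are independent i.i.d. sequences of signs with means in $(0,1)$. To define $z_t$, give each integer an independent uniform mark and an independent sign, negative with probability $q\in(0,\frac12)$. Let $z_t$ be the sign with the largest mark among $t-k+1,\dots,t$. This noise has horizon $k$, and its one-step law does not depend on $k$.

The selected index changes with probability $2/(k+1)$ per step. Conditioning on the marks and using data processing gives
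$$A_{cd}\le\frac2{k+1}(1-2q)\log\frac{1-q}q,$$
whereas $S_{cd}>0$ does not depend on $k$. Hence $\kappa=1-O(1/k)$. A long noise horizon weakens the instruments that Shao (2026) uses to learn $\pi_h$, but here it makes the deployment exponent nearly optimal.

## 6 Discussion

We studied the history-dependent target of confounded IL over many changes of context. With unconfounded and informative transitions, its delusions end much sooner than the context changes. For acyclic models we determined their exact exponent. Noise that directly affects both states and actions can prevent recovery without leaving any trace in the demonstrations.

The main limitation is that we analyse the exact target and not its estimation. Recovery relies on posterior probabilities of order $\lambda$, which a fitted model may represent poorly. Our assumptions also exclude Gaussian noise, continuous contexts and irreversible mistakes.

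For models that are not acyclic, Theorems 4.2 and 4.5(i) still apply, but their exponents need not match. Determining the exact exponent in that case remains open. So does the question of whether the gap vanishes at $\theta=1$.

## Appendix A: Proofs of Main Results

The constant $C$ may change between occurrences. It never depends on time indices or histories, and subscripts show additional dependence. We write $x\asymp y$ for $C^{-1}y\le x\le Cy$, and $L=\log(1/\lambda)$. Since $N(T)\le T$, it suffices to prove the upper bounds for small $\lambda$. In the lemmas, $\lambda\le\frac12$.

Unless we explicitly average over contexts, we condition on the context sequence. The phrase "the context is $c$" means that it equals $c$ from the current time onwards. Let $\mathcal G_t=\sigma(h_t,z_0,\dots,z_{t-1})$. Our conditional estimates are uniform in $t$, so they also hold at stopping times.

### A.1 Likelihoods and Rates

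For a context sequence $x$, define
$$p_x(i,j)=\mathbb E_z\prod_{t=i}^{j-1}K\big(o_t\mid s_t,\pi_E(s_t,x_t),x_t,z_t\big),$$
where only the noise is integrated, under its unconditional law. Define $p_{d|c}(i,j)$ in the same way, with command $\pi_E(s_t,d)$ and context $c$. These are probability densities with values in $[e^{-M(j-i)},e^{M(j-i)}]$. By Bayes' rule, $b_t(f)$ is proportional to $\sum_{x:x_t=f}\Pr(x_0,\dots,x_t)\,p_x(0,t)$.

**Lemma A.1 (Forgetting).**

*(a) Each of these densities satisfies $p(i,l)\asymp p(i,j)p(j,l)$ for $i\le j\le l$.*

*(b) Let $q$ be the imitator's conditional density of $o_t,\dots,o_{t+n-1}$ given $\mathcal G_t$. Then $|\log q|\le Mn$. If the context is $c$, then for every $d$,*
$$\Big|\log\frac q{p_{d|c}(t,t+n)}\Big|\le C+C\sum_{j=t}^{t+n-1}(1-b_j(d)).$$

*(c) We have $b_{t+n}(f)\asymp w_n(f)/\sum_gw_n(g)$, where*
$$w_n(f)=(1-\lambda)^nb_t(f)\,p_f(t,t+n)+v_n(f).$$
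*Here $v_n(f)\ge0$, and $v_n=\sum_fv_n(f)$ is a mixture of densities $p_x(t,t+n)$ with total mass $1-(1-\lambda)^n\le\lambda n$.*

*Proof.* For (a), delete the factors with $j\le t<j+k$, factorise the expectation by Assumption 3.1, and restore them. Each of the two modifications costs a factor of at most $e^{kM}$.

For (b), $q$ is the expectation of the product of kernels conditional on $z_0,\dots,z_{t-1}$, with commands determined by the observations. Replacing the command at time $j$ by $\pi_E(s_j,d)$ changes the logarithm by at most $C(1-b_j(d))$. Deleting the first $k$ factors removes the conditioning, and we then restore them.

For (c), apply (a) at time $t$ in Bayes' rule. Let $v_n(f)$ collect the paths that have a redraw during $t+1,\dots,t+n$ and end at $f$. ∎

In particular, for $n\ge1$,
$$e^{-Cn}b_t(f)\le b_{t+n}(f)\le e^{Cn}(b_t(f)+\lambda).\tag{1}$$
If the next $n$ observations are drawn from $P_d$, started at $s_t$, then
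$$\mathbb E_{P_d}[v_n/p_d(t,t+n)]\le\lambda n.\tag{2}$$

**Lemma A.2 (Rates).** *Let $\Lambda(i,j)=\log[p_c(i,j)/p_{d|f}(i,j)]$. There is a constant $\phi$ such that, uniformly in the initial state,*
$$\mathbb E_{P_c}\max_{j\le n}|\Lambda(0,j)-j\phi|=o(n).$$

*Proof.* By Lemma A.1(a), $\Lambda$ is additive up to a constant. Also $|\Lambda(i,j)|\le2M(j-i)$. Fix a state $s^\circ$, and let $\phi_n$ be the mean of $\Lambda(0,n)$ from $s^\circ$.

Couple the process after time $i$, conditional on $\mathcal G_i$, with a fresh copy started at $s^\circ$. By Assumption 3.1, their noise sequences can be made equal after $k$ steps. Given the noise, every $k$-step state transition dominates $e^{-(k+1)M}$ times the $k$-step reference law from $s^\circ$. We can therefore make the states and all later observations agree after a time $\sigma\ge k$ with $\mathbb E\sigma\le C$. The two log-ratios differ by at most $C+4M\sigma$, so
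$$\big|\mathbb E[\Lambda(i,i+n)\mid\mathcal G_i]-\phi_n\big|\le C.$$

It follows that $|\phi_{n+n'}-\phi_n-\phi_{n'}|\le C$. Fekete's lemma gives $|\phi_n-n\phi|\le C$ for some $\phi$.

Now cut $[0,n)$ into blocks of length $B=\lceil\sqrt n\rceil$. Up to an error $O(n/B+B)$, the process $\Lambda(0,j)-j\phi$ is a martingale with at most $n/B$ increments of size $O(B)$. Doob's inequality bounds its expected maximum by $O(\sqrt{nB})=o(n)$. ∎

Taking $f=d$ gives $D_{cd}$, and taking $f=c$ gives $A_{cd}$.

**Proof of Proposition 3.4.** Condition on the context and noise sequences. The expert's states then form a time-inhomogeneous Markov chain with the minorisation used above. By coupling, its expected remaining reward $W_t(s)$ varies by at most $C$ over $s$.

The performance difference identity (Kakade and Langford, 2002), obtained by telescoping $W_t$, writes the gap as a sum over the imitator's steps. Term $t$ integrates $r+W_{t+1}$ against the difference between the kernels at commands $\pi_E(s_t,c_t)$ and $\pi_h(h_t)$. By Assumption 3.2, these kernels are within $C(1-b_t(c_t))$ in total variation. Summing and averaging proves the claim. ∎

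**Lemma A.3 (Exit exponents).** *Fix $c$ and $d\ne f$. Write $\Psi=\Psi^c_{df}$, $\rho_n=p_f(0,n)/p_d(0,n)$ and $Z_n(\gamma)=\mathbb E_{P_{d|c}}\rho_n^\gamma$. Then $Z_n(\gamma)\asymp_\gamma e^{n\Psi(\gamma)}$, uniformly in $n$ and the initial state. The exponent $\theta^c_{df}$ is finite. The function $\Psi$ is negative on $(0,\theta^c_{df})$, zero at $\theta^c_{df}$ and positive beyond it. Moreover, $\theta^c_{cf}=1$.*

*Proof.* The quantity $Z_n(\gamma)$ is the reference expectation of $p_{d|c}p_f^\gamma p_d^{-\gamma}$. Splitting off the first $k$ steps and using Assumption 3.3 shows that its values at different initial states are comparable. Lemma A.1(a) and the Markov property of the reference chain then give $Z_{n+n'}\asymp_\gamma Z_nZ_{n'}$. Fekete's lemma proves the first claim.

The function $\Psi$ is convex and $2M$-Lipschitz, with $\Psi(0)=0$. Changing measure to $P_f$ and applying Jensen's inequality gives $\Psi(\gamma)\ge\gamma D_{fd}-2M$. Hence $\theta_*=\theta^c_{df}$ is finite, $\Psi(\theta_*)=0$, and $\Psi>0$ beyond $\theta_*$.

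Suppose that $0<\gamma<\theta_*$. We have $Z_n(\theta_*)\asymp1$. Splitting the likelihoods at the first time $\tau$ with $\rho_\tau\ge x$ gives
$$C\ge Z_n(\theta_*)\ge C^{-1}x^{\theta_*}P_{d|c}(\tau\le n).$$
Thus $\sup_n\rho_n<\infty$ almost surely.

On the other hand, for each $x$, Lemma A.2 supplies $n$ with $P_f(\rho_n>x)\ge\frac12$ from every state. Under $P_{d|c}$, given any history up to time $j$, the event $\rho_{j+n}\ge x\rho_j/C$ therefore has probability at least $e^{-2Mn}/2$. By Lévy's zero–one law, $\limsup\rho_j>0$ implies $\sup\rho_j=\infty$ almost surely.

Hence $\rho_n\to0$ almost surely. Since $\rho_n^\gamma$ has bounded moments of order $\theta_*/\gamma>1$, we obtain $Z_n(\gamma)\to0$, and so $\Psi(\gamma)<0$.

Finally, if $d=c$, then $Z_n(1)=1$, so the unique positive root is $1$. ∎

### A.2 Belief Dynamics

**Lemma A.4 (Drift).** *Let the context be $c$, and fix $d\ne f$ and $\gamma>0$. For every sufficiently large $B$, there is $y>0$ with the following property. If $\lambda\le y$ and $1-b_t(d)\le y$, then $b_j(d)\ge\frac12$ for $t\le j\le t+B$, and:*

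*(a) if $\gamma<\theta^c_{df}$, then $\mathbb E[b_{t+B}(f)^\gamma\mid\mathcal G_t]\le\frac12b_t(f)^\gamma+C_{B,\gamma}\lambda^\gamma$;*

*(b) if $\gamma>\theta^c_{df}$, then $\mathbb E[b_{t+B}(f)^\gamma\mid\mathcal G_t]\ge2b_t(f)^\gamma$.*

*Proof.* All densities below refer to the block from $t$ to $t+B$. By (1), we can choose $y$ so that $\sum_{j=t}^{t+B}(1-b_j(d))\le\frac12$. Lemma A.1(b) then gives $q\asymp p_{d|c}$.

After decreasing $y$, we also have $(1-\lambda)^B\ge\frac12$ and $p_d/4\le\sum_gw_B(g)\le2p_d$. Lemma A.1(c) yields
$$C^{-1}b_t(f)\frac{p_f}{p_d}\le b_{t+B}(f)\le Cb_t(f)\frac{p_f}{p_d}+C_B\lambda.$$
Only $C_B$ depends on $B$. Raise to the power $\gamma$ and take expectations. By Lemma A.3, $Z_B(\gamma)$ tends to zero in case (a) and to infinity in case (b). ∎

**Lemma A.5 (Steering).** *There are constants $R_0$ and $C$ with the following property. For $R_0\le R\le L/3$, there is $n\le CR$ such that, whatever the context, $b_t(d)\ge e^{-R}$ implies*
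$$\Pr\big(1-b_{t+n}(d)\le e^{-R}\mid\mathcal G_t\big)\ge e^{-CR}.$$

*Proof.* Let $n=\lceil6R/\min_{f\ne g}D_{fg}\rceil$. Consider the event that $p_f/p_d\le e^{-3R}$ for all $f\ne d$, and $v_n/p_d\le4\lambda n$. By Lemma A.2 and (2), it has $P_d$-probability at least $\frac12$ when $R_0$ is large.

Since $\lambda\le e^{-3R}$, Lemma A.1(c) gives, on this event,
$$1-b_{t+n}(d)\le C(1+4n)e^{-2R}\le e^{-R}.$$
The bound $q/p_d\ge e^{-2Mn}$ transfers the probability estimate to the imitator. ∎

**Lemma A.6 (From recovery to delusion time).** *Let $\beta\ge0$. Suppose that for every $y>0$ and all sufficiently small $\lambda>0$, the following holds from every time and history: if the context is $c$, the conditional expected time until $1-b(c)\le y$ is at most $C_y\lambda^{-\beta}$. Then $N(T)\le C_\eta\lambda^{-\beta-\eta}(1+\lambda T)$ for every $\eta\in(0,1)$.*

*Proof.* Consider a maximal interval of length $n$ on which the context equals $c$. Extending this context beyond the interval does not change the beliefs within it. Put $\gamma=1-\eta$ and
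$$V_t=\sum_{f\ne c}b_t(f)^\gamma\ge1-b_t(c).$$
Since $\theta^c_{cf}=1$, Lemma A.4(a) gives $B$ and $y$ such that $V_t\le y$ implies
$$\mathbb E[V_{t+B}-V_t\mid\mathcal G_t]\le-\tfrac12V_t+C_\eta\lambda^\gamma.\tag{3}$$

A *good phase* starts when $V\le y/2$. It proceeds in blocks of length $B$, and stops at the first block end with $V>y$. The remaining times form *bad phases*.

Let $U$ count the good phases that start in the interval. Sum $V_{t+B}-V_t$ over the good blocks that start there. Every phase except possibly the last ends above $y$, so this sum is at least $(U-1)y-Uy/2$. Taking expectations in (3) gives
$$\frac y2\,\mathbb EU+\frac12\,\mathbb E\sum_{\text{good blocks}}V_t\le y+C_\eta\lambda^\gamma n.$$

By (1), a good block contributes at most $C_\eta(V_t+\lambda)$ to the delusion time. At most $U+1$ bad phases start in the interval, each with conditional expected length at most $C_\eta\lambda^{-\beta}$. The interval therefore contributes at most $C_\eta\lambda^{-\beta}(1+\lambda^\gamma n)$ in expectation.

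The intervals have total length $T$, and their expected number is at most $1+\lambda T$. Summing proves the claim. ∎

### A.3 Proof of Theorem 4.2

Let the context be $c$. Write $D_d=D_{cd}$ and $A_d=A_{cd}$, with $D_c=0$. The *rank* of $d$ is the number of contexts $f$ with $D_f<D_d$. Only $c$ has rank zero. Fix $\eta\in(0,\frac13)$. Constants in this proof do not depend on $\eta$, but $\lambda$ is taken sufficiently small in terms of $\eta$.

**Claim.** *If $d$ has rank at most $i$ and $b_t(d)\ge\lambda^\eta$, then the imitator reaches $1-b(c)\le\lambda^\eta$ within $C_iL$ steps with conditional probability at least $b_t(c)^{\bar\theta}\lambda^{C_i\eta}$.*

For $d=c$, this is Lemma A.5 with $R=\eta L$. We argue by induction on $i$, and may assume $d\ne c$.

*Step 1: concentrate on $d$.* By Lemma A.5 and (1), with probability at least $\lambda^{C\eta}$ we reach a time $u\le t+CL$ at which
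$$1-b_u(d)\le\lambda^\eta,\qquad b_u(c)\ge\lambda^{C\eta}b_t(c).\tag{4}$$

*Step 2: choose the next leader.* Let $n$ be the least nonnegative integer such that
$$b_u(f)e^{n(D_d-D_f)}\ge\lambda^{\eta/2}$$
for some $f\ne d$, and fix such an $f$. The candidate $c$ has $b_u(c)\ge\lambda/|\mathcal C|$, so $n\le CL$. By (4), $n\ge1$ and $D_f<D_d$, so $f$ has smaller rank than $d$. Minimality of $n$ gives
$$b_u(g)e^{j(D_d-D_g)}\le C\lambda^{\eta/2}\qquad(g\ne d,\ j\le n).\tag{5}$$

*Step 3: behave like the expert.* Let $E$ be the event that, for all $g$ and all $j\le n$, the densities on the block from $u$ to $u+j$ satisfy
$$\Big|\log\frac{p_c}{p_g}-jD_g\Big|\le\frac{\eta L}{20},\qquad \log\frac{p_c}{p_{d|c}}\le jA_d+\eta L,\qquad v_j\le\lambda L^3p_c.$$
By Lemma A.2, the first two conditions hold with $P_c$-probability $1-o(1)$. By (2) and a union bound, the third fails with probability at most $n^2/L^3=o(1)$. Hence $P_c(E)\ge\frac12$.

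On $E$, the ratio $p_g/p_d$ is within a factor $\lambda^{-\eta/10}$ of $e^{j(D_d-D_g)}$. By (5), $b_u(g)p_g/p_d\le C\lambda^{2\eta/5}$ for $g\ne d$. Applying this with $g=c$ also gives
$$v_j/p_d\le|\mathcal C|L^3\,b_u(c)\,p_c/p_d\le CL^3\lambda^{2\eta/5}.$$
Thus $\sum_gw_j(g)\asymp p_d$, and Lemma A.1(c) yields
$$1-b_{u+j}(d)\le\lambda^{\eta/3}\quad(j\le n),\qquad b_{u+n}(f)\ge\lambda^\eta,\qquad b_{u+n}(c)\ge\lambda^\eta b_u(c)e^{nD_d}.\tag{6}$$

Since $n\lambda^{\eta/3}\le1$, Lemma A.1(b) shows that on $E$,
$$q\ge C^{-1}p_{d|c}\ge C^{-1}\lambda^\eta e^{-nA_d}p_c.$$
Using $A_d\le\bar\theta D_d$, we obtain
$$\Pr(E\mid\mathcal G_u)\ge\lambda^{2\eta}e^{-n\bar\theta D_d}.\tag{7}$$

*Step 4: apply the induction hypothesis.* By (6), it applies to $f$ at time $u+n$. It gives success probability at least
$$\big(\lambda^\eta b_u(c)e^{nD_d}\big)^{\bar\theta}\lambda^{C_{i-1}\eta}.$$
On multiplying by (7), the factors involving $n$ cancel. Together with Step 1, this proves the claim.

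At any time, some $d$ has $b_t(d)\ge1/|\mathcal C|\ge\lambda^\eta$, and $b_t(c)\ge\lambda/|\mathcal C|$. Every stretch of $CL$ steps therefore contains a recovery with conditional probability at least $\lambda^{\bar\theta+C\eta}$. The expected recovery time is at most $CL\lambda^{-\bar\theta-C\eta}$. Since $\eta$ is arbitrary, Lemma A.6 completes the proof. ∎

### A.4 Proof of Theorem 4.5(i)

At time zero and at each redraw, the context is uniform and independent of the belief. Hence
$$N(T)\ge\tfrac12\big(1+\lambda(T-1)\big)\ge\tfrac14(1+\lambda T).$$
This covers $\gamma=0$, $T=1$, and $\lambda$ bounded away from zero. Now let $0<\gamma<\theta$ and $T\ge2$, and let $\lambda\ge0$ be small. Choose $c\ne d$ such that $\gamma<\theta^c_{df}$ for all $f\ne d$.

*Step 1: a delusion persists.* Let the context be $c$, and put $V_t=\sum_{f\ne d}b_t(f)^\gamma$. By Lemma A.4, there are $B$ and $y'>0$ such that, whenever $V_t\le y'$, we have $b(d)\ge\frac12$ throughout the next block and
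$$\mathbb E[V_{t+B}\mid\mathcal G_t]\le V_t+C_\gamma\lambda^\gamma.$$
Start with $V_t\le y'/4$. By optional stopping, $V$ exceeds $y'$ at one of the next $I$ block ends with probability at most $\frac14+IC_\gamma\lambda^\gamma/y'$. This is at most $\frac12$ for $I\le y'\lambda^{-\gamma}/(4C_\gamma)$.

Lemma A.5, with a constant $R$, leads from $b_t(d)\ge1/|\mathcal C|$ to $V\le y'/4$ in constant time with constant probability. During that time, (1) keeps $b(d)$ above a constant. There is therefore $\omega>0$, independent of $\lambda$, such that $b_t(d)\ge1/|\mathcal C|$ implies
$$\mathbb E[1-b_{t+j}(c)\mid\mathcal G_t]\ge\omega\qquad(0\le j<\omega\lambda^{-\gamma}).\tag{8}$$

*Step 2: delusions begin often.* We now average over contexts. Let $\chi_t=\Pr(b_t(d)\ge1/|\mathcal C|)$, so that $\chi_0=1$. By Markov's inequality,
$$\chi_t\ge\Pr(c_t=d)-\Pr\big(b_t(c_t)<\tfrac12\big)\ge1/|\mathcal C|-2\,\mathbb E[1-b_t(c_t)].$$
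If $N(T)\ge T/(16|\mathcal C|)$, we are done. Otherwise, summing gives $\sum_{1\le t\le T/2}\chi_t\ge T/(8|\mathcal C|)$.

Let $H=\lceil\min\{\omega\lambda^{-\gamma},1/\lambda,T/2\}\rceil$. For $t\le T/2$ and $j<H$, consider the event that the last draw of the context up to time $t+j$ took place at $t$ and produced $c$. It is independent of $\mathcal G_t$. Its probability is at least $\lambda/(4|\mathcal C|)$ if $t\ge1$, and at least $1/(4|\mathcal C|)$ if $t=0$. For a fixed value of $t+j$, these events are disjoint. Summing (8) gives
$$N(T)\ge\frac{\omega H}{4|\mathcal C|}\Big(1+\lambda\sum_{1\le t\le T/2}\chi_t\Big)\ge C_\gamma^{-1}H(1+\lambda T).$$
If the minimum defining $H$ is its first term, this is at least a constant times $\lambda^{-\gamma}(1+\lambda T)$. Otherwise it is at least a constant times $T$. ∎

### A.5 Proof of Theorem 4.5(ii)

Let the context be $c$. Fix $d\ne c$, and let $f$ be its cheapest exit. By uniqueness, we can choose
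$$\theta^c_{df}<\gamma<\gamma'<\min_{g\notin\{d,f\}}\theta^c_{dg},\qquad\gamma\le\theta+\eta,$$
where an empty minimum is infinite. Choose $B$ and $y$ so that Lemma A.4(b) applies to $(f,\gamma)$, and Lemma A.4(a) applies to every $(g,\gamma')$ with $g\notin\{d,f\}$.

Start with $1-b_t(d)\le y_1\le y$. Let $\tau$ count the blocks until the first block end with $1-b(d)>y$. Each of these blocks increases $b(f)^\gamma$ by at least $(\lambda/|\mathcal C|)^\gamma$ in conditional expectation. Since $b(f)\le1$,
$$\mathbb E[\tau\mid\mathcal G_t]\le(|\mathcal C|/\lambda)^\gamma.$$

For $V=\sum_{g\notin\{d,f\}}b(g)^{\gamma'}$, optional stopping now gives
$$\mathbb E[V_{t+\tau B}\mid\mathcal G_t]\le|\mathcal C|y_1^{\gamma'}+C_\eta\lambda^{\gamma'-\gamma}.$$
If $b_{t+\tau B}(f)<y/2$, then $V_{t+\tau B}\ge(y/(2|\mathcal C|))^{\gamma'}$. For sufficiently small $y_1$ and $\lambda$, Markov's inequality therefore gives $b_{t+\tau B}(f)\ge y/2$ with probability at least $\frac12$. Lemma A.5 then produces $1-b(f)\le y_1$ in constant time with constant probability.

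Take one sufficiently small $y_1$ for all pairs $(c,d)$. From an arbitrary belief, define an *attempt* as follows. First apply Lemma A.5 to the most probable context. Then apply the preceding argument along successive cheapest exits, stopping at the first failure or on reaching $1-b(c)\le y_1$.

By acyclicity, an attempt has at most $|\mathcal C|$ stages. Its conditional expected duration is at most $C_{\eta,y_1}\lambda^{-\theta-\eta}$, and its conditional success probability is bounded below independently of $\lambda$. Repeating attempts gives the same bound, up to a constant, on the expected recovery time. Since $y_1$ can be arbitrarily small, Lemma A.6 applies. Renaming $\eta$ and using $N(T)\le T$ completes the proof. ∎
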